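# A Converse to the Finiteness Theorem for Thurber's Geometric Algorithm

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

A linear programming method that crosses the faces of the feasible polyhedron has infinitely many possible stopping points, so its termination is not automatic. Thurber [13] gave one that always terminates. It selects any face through the current point whose projected gradient is a feasible direction, and follows that direction as far as the constraints allow. The process is finite however the faces are selected. We ask what else could replace the projected gradient in this theorem.

There is very little freedom. Consider rules in which the direction depends only on the subspace parallel to the face and on the restriction of the objective to it, up to a positive factor. Assume that the angle with the projected gradient is bounded away from 90°, and that there are at least three variables. We prove that if such a rule terminates on all problems, for all selections of faces, then it is steepest ascent for one fixed, possibly asymmetric, norm. No continuity or measurability is assumed. For every other such rule we construct a polytope with an infinite run. With four or more variables, this run converges to a point that is not optimal.

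We also find how large the polytope must be when orthogonal projection is tilted through a small angle by a skew-symmetric term. With $m$ constraints, the critical angle is exactly $\pi/m$ in three variables, and of order $m^{-\lfloor (n-1)/2\rfloor}$ in any fixed number $n\ge3$ of variables.

Individual examples of non-termination are well known. Wolfe's zigzag [14] has a nonlinear objective, and Bernard and El Kharroubi [5] found infinite spirals for particular oblique reflections in an orthant. Recent lower bounds for whole classes of rules [3, 6] concern the length of finite runs. The closest ideas come from consumer theory. Hurwicz and Richter [7], following Ville, showed for differentiable data that the absence of cycles is equivalent to a symmetry condition. Shafer [12] showed that the shortest cycle can be arbitrarily long. Here the regularity has to be derived from termination, and the cycles have to lie on convex polytopes. We know of no earlier converse to Thurber's theorem.

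## §2. Direction rules.

Let:

$E_n$ be euclidean $n$-space, whose affine subspaces we call *flats*;

$D=\{x\mid Ax\ge b\}$ be a polyhedron on which $p\cdot x$ is to be maximized;

$V_F$ be the linear subspace parallel to a face $F$ of $D$, where $F=D$ is allowed;

$H_F=\{v\in V_F\mid p\cdot v=1\}$, whenever $p\cdot x$ is not constant on $F$.

An improving direction parallel to $F$ is thus represented by a point of the flat $H_F$.

**Definition.** A *rule* $d$ assigns to each flat $H$ a point $d(H)\in H$, with $d(\lambda H)=\lambda d(H)$ for $\lambda>0$. By convention $d(H)=0$ if $0\in H$. The rule satisfies the *angle condition* if, for some constant $C$ and all $H$,
$$|d(H)|\le C\operatorname{dist}(0,H).$$

Thurber's rule takes the point of $H$ nearest the origin. The ratio bounded by $C$ is therefore the secant of the angle between the chosen direction and the projected gradient.

A *step* from $w\in D$ selects a face $F\ni w$ for which $v_F=d(H_F)$ is a feasible direction at $w$. It moves to the last point of $D$ on the ray $w+\lambda v_F$, $\lambda\ge0$. The process stops if there is no such face or no last point. A *run* is a sequence of steps. The rule is *finite* if there is no infinite run for any $D$ and $p$.

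A *gauge* is a convex function $N$ on $E_n$, positive away from $0$, with $N(\lambda x)=\lambda N(x)$ for $\lambda\ge0$. It is *strictly convex* if $\{N=1\}$ contains no segment. We call $d$ a *gauge rule* if there is a gauge $N$ such that $d(H)$ minimizes $N$ on $H$ for every $H$. Such a rule maximizes, in each face, the gain per unit of $N$-length. It always satisfies the angle condition.

## §3. Further notation and the geometry behind it.

Let $y,u\ne0$, and write
$$d(y+\mathbb Ru)=y-su .$$
Call the pair $(y,u)$ *rising* if $s>0$, and *weakly rising* if $s\ge0$. Neither property changes when $y$ or $u$ is multiplied by a positive number. We shall use the following facts.

(a) The pair $(y,u)$ is weakly rising if and only if $(y,-u)$ is not rising.

(b) If $(y,u)$ is weakly rising, then $(y+tu,u)$ is rising for $t>0$. If $(y,u)$ is rising, so is $(y-tu,u)$ for small $t>0$.

(c) Under the angle condition, $(y,u)$ is rising whenever the angle $\gamma$ between $y$ and $u$ is less than $\gamma_0=\arctan(1/C)$.

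The first two are immediate. For the third, $|y-su|\le C|y|\sin\gamma$ gives $s|u|\ge|y|(\cos\gamma-C\sin\gamma)>0$.

To see the purpose of these notions, take a polytope $P$ in the hyperplane $p\cdot y=1$, and let $D$ be the cone generated by $-P$. Project a run on $D$ through the origin onto $P$. A step then becomes a motion in a face $G$ of $P$, directly away from the point $d(\operatorname{aff}G)$. If the projected run closes up, the true run repeats forever on a shrinking scale.

We shall establish three assertions, for $n\ge3$ and under the angle condition.

3.1) If no projected run goes around a triangle, the rising directions at each point $y$ lie in a halfspace $g(y)\cdot u\ge0$.

3.2) If no projected run goes around any convex polygon, the field $g$ has a potential $\log N$, where $N$ is a gauge, and $d$ minimizes $N$ on every line.

3.3) If $d$ then fails to minimize $N$ on some larger flat, a projected run closes up in three steps.

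## §4. Circuits and infinite runs.

**Definition.** Let $P$ be a polytope in a hyperplane $p\cdot y=1$. A *circuit* consists of vertices $y_0,y_1,\dots,y_k=y_0$ of $P$, with $y_{i-1}\ne y_i$, and faces $G_i\ni y_{i-1},y_i$ such that
$$d(\operatorname{aff}G_i)=y_{i-1}-s_i(y_i-y_{i-1}),\qquad s_i>0 .$$

A *rising polygon* is a convex polygon, in a plane missing $0$, whose consecutive vertices make every pair $(y_{i-1},y_i-y_{i-1})$ rising. Its sides form a circuit.

**Lemma 1.** *A circuit gives an infinite convergent run on an $n$-dimensional polytope. If $\dim P<n-1$, or if all the $G_i$ have a common vertex, the polytope can be chosen so that the limit is not optimal.*

*Proof.* Let $D_0=\{-ty\mid t\ge0,\ y\in P\}$, and let $F_i$ be its face generated by $-G_i$. Then $H_{F_i}=\operatorname{aff}G_i$, and for $t>0$,
$$-ty_{i-1}+\lambda v_{F_i}=-\bigl(t-\lambda(1+s_i)\bigr)y_{i-1}-\lambda s_iy_i .$$
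This point is feasible for $0\le\lambda\le t/(1+s_i)$. It is infeasible for larger $\lambda$, because $-y_i$ generates an extreme ray. The step therefore ends at $-t'y_i$, where $t'=ts_i/(1+s_i)$. Repeating the circuit gives an infinite run converging to $0$.

If $\dim P<n-1$, complete a basis of the span of $P$ to a basis of $E_n$ by vectors $e_j$ with $p\cdot e_j>0$. Add the cone they generate to $D_0$. The enlarged cone has $D_0$ as a face, so the run survives, and $0$ is not optimal.

Suppose instead that $\dim P=n-1$ and that the $G_i$ have a common vertex $z$. Take $c$ in the relative interior of $P$, and put $e=2z-c$, so that $p\cdot e=1$. For $G_i\ne P$, choose a linear function that is nonpositive on $P$ and vanishes there exactly on $G_i$. It is nonnegative on $D_0$ and positive at $e$. Hence $F_i$ is still a face of $D_0+\mathbb R_+e$. Consecutive steps cannot use the same face, so each $y_i$ lies in some $G_j\ne P$, and its ray is still extreme. Again the run survives and $0$ is not optimal.

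In every case, finish by intersecting the cone with a cube that contains the run and its limit in its interior. ∎

## §5. The rising directions at a point.

In Lemmas 2–6 and 8 we assume that $n\ge3$, that $d$ satisfies the angle condition, and that **there is no rising polygon**.

Since $d$ may be discontinuous, a rising pair need not remain rising under perturbation. Let $\Omega$ be the interior of the set of rising pairs, and let $\Omega_y=\{u\mid(y,u)\in\Omega\}$. This is an open cone which omits $0$. By (c), it contains every vector at an angle less than $\gamma_0$ from $y$.

**Lemma 2.** *Let $y,u,r$ be linearly independent. If $(y,u)$ is rising and $r\in\Omega_y$, then $(y,u+r)$ is weakly rising.*

*Proof.* Otherwise $(y,-u-r)$ is rising. For small $t>0$, consider the triangle with vertices $y$, $y+tu$, $y+tu+tr$. Its plane misses $0$. Its first side is rising by hypothesis, its second because $\Omega$ is open, and its third by (b). This is excluded. ∎

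**Lemma 3.** *The cone $\Omega_y$ is convex.*

*Proof.* Let $u_1,u_2\in\Omega_y$ and $u=u_1+u_2$. By (a), $u\ne0$. Let $(y',u')$ be a linearly independent pair near $(y,u)$. Since $n\ge3$, we can write $u'=u_1'+u_2'$ with $u_i'$ near $u_i$ and with $u_1'$ outside the span of $y',u'$. By Lemma 2, $(y',u')$ is weakly rising.

In view of (a) and (c), this shows that $u$ is not a negative multiple of $y$. If it is a positive multiple, then $u\in\Omega_y$ already. Otherwise all pairs near $(y,u)$ are independent, and so weakly rising. Applying (b) from a slightly earlier point of each line, we find that they are rising. ∎

**Lemma 4.** *If $(y,u)$ is rising, then $u$ lies in the closure of $\Omega_y$.*

*Proof.* If $u$ is parallel to $y$, it is a positive multiple of $y$ and (c) applies. So let $y,u$ span a plane $V$, and fix $\varepsilon>0$. For $s>0$ put
$$a=\frac{y-su}{1+\varepsilon s},\qquad c=\frac{s}{1+\varepsilon s},\qquad\text{so that}\quad y-a=c(u+\varepsilon y).$$
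Fix $s$ so small that $(a,u)$ is rising and $y\in\Omega_a$. Any two of $a,y,u$ span $V$.

Let $U$ consist of the pairs $(y',u')$, in a small open neighborhood of $(y,u+2\varepsilon y)$, for which $u'\notin V$ and $a,y',u'$ are independent. This set is open. We show that $U\subset\Omega$.

Take $(y',u')\in U$, and suppose first that $y'\notin V$. Put $u_1=(y'-a)/c$. The vector $u_1-u$ is outside $V$, and it is close enough to $\varepsilon y$ to lie in $\Omega_a$. By Lemma 2, $(a,u_1)$ is weakly rising, so $(y',u_1)$ is rising. The vector $u'-u_1$ is also close to $\varepsilon y$, and so lies in $\Omega_{y'}$. Since $y',u_1,u'-u_1$ are independent, Lemma 2 shows that $(y',u')$ is weakly rising.

For an arbitrary $(y',u')\in U$, there is a small $t>0$ with $(y'-tu',u')\in U$ and $y'-tu'\notin V$. Hence $(y',u')$ is rising by (b). Thus $U\subset\Omega$.

Now $U$ contains $(y,u')$ for all $u'\notin V$ near $u+2\varepsilon y$. So $u+2\varepsilon y$ is in the closure of $\Omega_y$. Let $\varepsilon\to0$. ∎

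**Lemma 5.** *There is a locally bounded map $g:E_n\setminus\{0\}\to E_n$ such that*

(i) $g(y)\cdot y=1$, *and* $g(\lambda y)=g(y)/\lambda$ *for* $\lambda>0$;

(ii) *if $(y,u)$ is rising then $g(y)\cdot u\ge0$, and if $g(y)\cdot u>0$ then $(y,u)$ is weakly rising;*

(iii) *each nonzero point has a neighborhood in which, writing $\Delta=y-x$,*
$$(g(y)-g(x))\cdot\Delta\ \ge\ -(g(x)\cdot\Delta)(g(y)\cdot\Delta).$$

*Proof.* For $|y|=1$, separate the open convex cone $\Omega_y$ from $0$. This gives a vector $g(y)$ with $g(y)\cdot u>0$ on $\Omega_y$, which we normalize by $g(y)\cdot y=1$. The cone contains the open ball of radius $\sin\gamma_0$ about $y$, so $|g(y)|\le1/\sin\gamma_0$. Extend $g$ according to (i). Then (ii) follows from Lemma 4 and (a).

In a small neighborhood, $g(x)\cdot y$ and $g(y)\cdot x$ are positive. If their product exceeded $1$, we could rescale $y$ so that both exceeded $1$. Both $(x,y-x)$ and $(y,x-y)$ would then be weakly rising, contrary to (a) and (b). Hence
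$$(1+g(x)\cdot\Delta)(1-g(y)\cdot\Delta)\le1,$$
which is (iii). ∎

Recall that a map $f$ is *monotone* if $(f(y)-f(x))\cdot(y-x)\ge0$. By (iii), $g(y)+cy$ is monotone near any given nonzero point, for a suitable constant $c$. In particular, $g$ has a line integral along every segment that misses $0$.

## §6. The construction of the gauge.

**Lemma 6.** *Let $\Sigma$ be a plane missing $0$, and for $y\in\Sigma$ let $f(y)$ be the component of $g(y)$ parallel to $\Sigma$. Wherever $f$ is differentiable, its derivative is symmetric.*

*Proof.* Let $f$ be differentiable at $y_0$, and let $W$ be the three-dimensional span of $\Sigma$. By Lemma 5(i), near $y_0$ in $W$ the component of $g$ in $W$ is obtained from $f$ by smooth operations. It is therefore differentiable at $y_0$. For $u,v\in W$, let $B(u,v)$ be the derivative of $g\cdot v$ at $y_0$ in the direction $u$.

Differentiating the two identities in (i) gives
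$$B(v,y_0)=-g(y_0)\cdot v=B(y_0,v).$$
It thus suffices to prove that $B$ is symmetric on the plane $T=\{u\in W\mid g(y_0)\cdot u=0\}$.

Suppose it is not. By (iii), $B(u,u)\ge0$ on $T$. Hence, in a suitable basis of $T$,
$$B(z,u)=a_1z_1u_1+a_2z_2u_2+\kappa(z_1u_2-z_2u_1),\qquad a_1,a_2\ge0,\quad\kappa>0 .$$
Multiplying the basis vectors by $t$ and $1/t$ preserves $\kappa$ and replaces $a_1,a_2$ by $t^2a_1,a_2/t^2$. So we may assume $|a_1-a_2|<\kappa$. On the curve $z=(\cos\theta,\sin\theta)$ we then have
$$B(z,dz/d\theta)=(a_2-a_1)\sin\theta\cos\theta+\kappa>\kappa/2 .$$

Inscribe a polygon with vertices $z^i$ at equally spaced values of $\theta$, and put $u^i=z^{i+1}-z^i$. If the spacing is fine enough, $B(z^i-u^i,u^i)>0$ for all $i$. Therefore, for small $\tau>0$,
$$g\bigl(y_0+\tau(z^i-u^i)\bigr)\cdot u^i=\tau B(z^i-u^i,u^i)+o(\tau)>0 .$$
By (ii) and (b), every pair $(y_0+\tau z^i,u^i)$ is rising. Since $y_0+T$ misses $0$, we have found a rising polygon, a contradiction. ∎

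The next lemma is a general fact about monotone maps, and its proof uses a standard device (compare [1]). We need Minty's theorem [11]: if $\beta$ is a maximal monotone set-valued map on a euclidean space and $\lambda>0$, then $J=(I+\lambda\beta)^{-1}$ is single-valued, is everywhere defined, and satisfies
$$(Jw-Jw')\cdot(w-w')\ge|Jw-Jw'|^2 .$$

**Lemma 7.** *Let $f$ be a bounded monotone map from an open disc $U\subset E_2$ to $E_2$, whose derivative is symmetric wherever it exists. Then the integral of $f$ around every triangle in $U$ is zero.*

*Proof.* Extend $f$ to a maximal monotone $\beta$, form $J$, and put $f_\lambda=(I-J)/\lambda$. For $x\in U$ we have $J(x+\lambda f(x))=x$. Since $J$ is 1-Lipschitz, $|f_\lambda(x)|\le|f(x)|$. So for small $\lambda$, $J$ maps a fixed neighborhood of the triangle into $U$.

By Rademacher's theorem, $J$ has a derivative $\Gamma$ at almost every point $w_0$ of this neighborhood, and $\Gamma v\cdot v\ge|\Gamma v|^2$. We claim that $\Gamma$ is symmetric. If it is singular, it has rank at most one and a nonnegative quadratic form, and the claim follows.

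If it is nonsingular, there are $c,\delta>0$ such that, for unit vectors $v$ and $\rho\ge0$,
$$(J(w_0+\rho v)-Jw_0)\cdot v\ge c\min(\rho,\delta).$$
Here differentiability covers $\rho\le\delta$, and monotonicity covers the rest. Put $x_0=Jw_0$ and $w=x+\lambda f(x)$. For $x$ near $x_0$, the inequality gives $|w-w_0|\le|x-x_0|/c$. In particular $w_0=x_0+\lambda f(x_0)$, and
$$x-x_0=\Gamma(w-w_0)+o(|x-x_0|).$$
Thus $f$ has the derivative $(\Gamma^{-1}-I)/\lambda$ at $x_0$, and the hypothesis proves the claim.

By Green's theorem for Lipschitz fields, $f_\lambda$ has integral zero around the triangle. Now let $x$ lie on a side with direction $u$. Since $f_\lambda(x)\in\beta(Jx)$,
$$(f(x+tu)-f_\lambda(x))\cdot(tu+\lambda f_\lambda(x))\ge0$$
for small $t$ of either sign. As $\lambda\to0$, it follows that $f_\lambda(x)\cdot u\to f(x)\cdot u$ wherever $f\cdot u$ is continuous along the side. This function is monotone on the side, so the exceptional points are countable. Bounded convergence completes the proof. ∎

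**Lemma 8.** *There is a gauge $N$ such that $d(\ell)$ minimizes $N$ on $\ell$ for every line $\ell$.*

*Proof.* Let $I(x,y)$ be the integral of $g$ along a segment from $x$ to $y$ that misses $0$. For $\lambda,\mu>0$,
$$I(\lambda x,\mu y)=I(x,y)+\log(\mu/\lambda).\tag{1}$$
To see this, put $z(t)=(1-t)x+ty$ and $\rho(t)=((1-t)/\lambda+t/\mu)^{-1}$. Then $\rho z$ traverses the new segment, and Lemma 5(i) gives $g(\rho z)\cdot(\rho z)'=\rho'/\rho+g(z)\cdot z'$.

The integral of $g$ vanishes around any triangle in a plane missing $0$. Indeed, we may subdivide the triangle and, by Lemma 6, apply Lemma 7 to $f$ plus a multiple of the identity on each piece.

Now take any triangle in an open ball missing $0$. Its vertices can be rescaled to lie in a hyperplane missing $0$, and by (1) this does not change the integral around it. The new triangle is either degenerate or of the kind just treated, so the integral is zero.

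Thus $g$ has a potential on each such ball. Since $E_n\setminus\{0\}$ is simply connected, there is one function $\psi$ with $I(x,y)=\psi(y)-\psi(x)$ throughout. Put $N=e^\psi$ and $N(0)=0$. By (1), $N(\lambda x)=\lambda N(x)$ for $\lambda>0$.

By Lemma 5(ii), $N$ is nondecreasing as one moves away from $d(\ell)$ in either direction along $\ell$. So $d(\ell)$ is a minimizer, and $\{N\le1\}$ meets every line in an interval. This set is therefore convex, and $N$ is a gauge. ∎

**Theorem 1.** *Let $n\ge3$. If a rule satisfies the angle condition and is not a gauge rule, it has an infinite run on some $n$-dimensional polytope. For $n\ge4$, the run can be made to converge to a point that is not optimal.*

*Proof.* If there is a rising polygon, apply Lemma 1. Otherwise take $N$ from Lemma 8. By convexity,
$$N(y-u)<N(y)\quad\text{implies that }(y,u)\text{ is rising.}\tag{2}$$

By hypothesis, there is a flat $H$ on which $v=d(H)$ does not minimize $N$. It misses $0$ and has dimension $k\ge2$. By convexity we can choose $u$ parallel to $H$ so that $N(v+tu)$ is strictly decreasing for $0\le t\le4$. Complete $u$ by $e_2,\dots,e_k$ to a basis of the subspace parallel to $H$. Put
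$$y_0=v+u,\qquad c=v+2u,\qquad y_1=v+3u,\qquad y_2=c+\varepsilon e_2,$$
and let $P$ be the cross-polytope with vertices $y_0$, $y_1$ and $c\pm\varepsilon e_j$.

We have $d(\operatorname{aff}P)=y_0-\frac12(y_1-y_0)$. The segments $y_1y_2$ and $y_2y_0$ are edges of $P$. The pairs $(y_1,y_2-y_1)$ and $(y_2,y_0-y_2)$ satisfy the strict inequality in (2) when $\varepsilon=0$, and so also for small $\varepsilon>0$. Hence $P$ and these two edges form a circuit. All three faces contain $y_2$, and Lemma 1 applies. ∎

## §7. The rules that are finite.

The opposite implication is an adaptation of Thurber's argument in [13, §6].

**Lemma 9.** *In an infinite run of any rule, let $\mathcal F$ be the set of faces used infinitely often. For each $F\in\mathcal F$, the flat $H_F$ meets the convex hull of $\{v_G\mid G\in\mathcal F,\ v_G\ne v_F\}$.*

*Proof.* Go far enough that only faces of $\mathcal F$ are used. Let $w$ be the end of a step along $F$, and let $w'$ be the start of the next such step. The direction $v_F$ is infeasible at $w$, so a different direction is used in between. The point $(w'-w)/(p\cdot(w'-w))$ lies in $H_F$, and it is a convex combination, with positive weights, of the intervening directions. Delete the terms equal to $v_F$ and renormalize. The result is still in $H_F$, because $v_F\in H_F$. ∎

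**Theorem 2.** *Let $N$ be any gauge, and let $d(H)$ be the euclidean-shortest minimizer of $N$ on $H$. Then $d$ is finite.*

*Proof.* Compare points lexicographically by the key $(N(v),|v|)$. Then $d(H)$ is the unique point of least key in $H$. A convex combination has key at most the largest key among its terms.

In an infinite run, choose $F\in\mathcal F$ so that $v_F$ has the largest key. The point $z$ supplied by Lemma 9 has no larger key, so $z=v_F$. But a combination, with positive weights, of points that are not all equal has key strictly below the largest of theirs. Hence all the terms of $z$ equal $v_F$, a contradiction. ∎

Call a rule *continuous* if it is continuous on the flats of each dimension that miss $0$.

**Corollary 1.** *For $n\ge3$, a continuous rule is finite if and only if it is the rule of a strictly convex gauge.*

*Proof.* Sufficiency is Theorem 2. Conversely, a continuous rule satisfies the angle condition, by compactness and homogeneity. If it is finite, Theorem 1 supplies a gauge $N$.

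Let $h(p)=\max\{p\cdot v\mid N(v)\le1\}$. For $p\ne0$, the maximum is attained at $h(p)\,d(\{y\mid p\cdot y=1\})$. Consequently
$$\nabla\log h(p)=d(\{y\mid p\cdot y=1\})\tag{3}$$
wherever $h$ is differentiable, and so almost everywhere. Away from $0$, the function $\log h$ is locally Lipschitz and the right side is continuous. Thus $h$ is differentiable at every $p\ne0$. Each maximum is then attained only once, which means that $N$ is strictly convex. ∎

**Corollary 2.** *Let $n\ge3$. Suppose a finite rule satisfies the angle condition and, for every $p$, uses the direction $p$ on $n$-dimensional faces. Then it is Thurber's rule on every face.*

*Proof.* By Theorem 1 and (3), $\nabla\log h=p/|p|^2$ almost everywhere. So $h$, and hence $N$, is a multiple of the euclidean norm. ∎

(Note: Neither hypothesis of Theorem 1 can be dropped. In $E_2$ every rule is finite, since each edge is used at most once and $D$ is never used twice in succession. In any dimension, minimizing $(|v_1|,\dots,|v_n|)$ lexicographically is a finite rule, by the proof of Theorem 2. For $n\ge2$ it violates the angle condition, so it is not a gauge rule. For gauges that are not strictly convex, we have not classified the ways of breaking ties that preserve finiteness.)

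## §8. An example.

Consider the following reduced gradient rule in $E_3$. On a two-dimensional face, eliminate the first variable whose coefficient in the equation of the face is largest in absolute value. Then follow the gradient in the other two variables. On a three-dimensional face, follow $p$. The angle condition holds with $C=\sqrt3$, so Corollary 2 predicts an infinite run.

To exhibit one, maximize $x+y+z$ subject to
$$4z\ge5y,\qquad 4x\ge5z,\qquad 4y\ge5x .$$
Start at $w^0=-(16,20,25)$, where the first and third constraints are tight. On the first face we eliminate $y$. The objective becomes $x+\frac95z$, and the direction is proportional to $(25,36,45)$.

Along this vector the three slacks change at the rates $0$, $-125$ and $19$. The second slack is initially $61$, so
$$w^1=w^0+\tfrac{61}{125}(25,36,45)=-\tfrac{19}{125}(25,16,20).$$
This is a multiple of a cyclic shift of $w^0$. By symmetry the same calculation repeats forever, and the optimum $0$ is never reached.

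## §9. Motion in a slightly oblique direction.

Let $M=I+S$, where $S$ is skew-symmetric with operator norm $\tan\alpha$. Let $d_M(H)$ be the unique $v\in H$ for which $Mv$ is orthogonal to $H$. We call this an *oblique rule of angle* $\alpha$. Angle zero gives Thurber's rule.

Let $\alpha(n,m)$ be the infimum of the angles of those oblique rules that have an infinite run on a polyhedron in $E_n$ with at most $m$ constraints.

The first lemma is Asplund's inequality [2], whose short proof we include.

**Lemma 10.** *Let $v_0,\dots,v_k=v_0$ be not all equal. If $\alpha<\pi/k$, then $\sum_{j<k} Mv_j\cdot(v_{j+1}-v_j)<0$.*

*Proof.* Write $v_j=\sum_{l<k} c_le^{ijt_l}$ with $t_l=2\pi l/k$. We have $c_l^*Mc_l=|c_l|^2+i\sigma_l$, where $\sigma_l$ is real and $|\sigma_l|\le|c_l|^2\tan\alpha$. The sum equals
$$-k\sum_l\bigl((1-\cos t_l)|c_l|^2-\sigma_l\sin t_l\bigr).$$
For $l\ne0$ we have $1-\cos t_l>|\sin t_l|\tan\alpha$, and some such $c_l$ is nonzero. ∎

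The second adapts the folding construction of Ben-Tal and Nemirovski [4] (see also [8]), with $q$ folds at each stage.

**Lemma 11.** *Let $r\ge1$ and $q\ge2$ be integers, and put $K=2q^r$. There is a polytope in $E_{2r}$, given by at most $(r+1)(q+1)$ inequalities, whose projection on the first two coordinates lies between the discs of radii $1$ and $\sec(\pi/K)$ about $0$.*

*Proof.* Put $\delta_j=\pi/q^j$, $e(\theta)=(\cos\theta,\sin\theta)$ and $\phi_j(\theta)=\operatorname{dist}(\theta,2\delta_j\mathbb Z)$. Let $\Theta_1$ consist of the multiples of $\delta_1$ in $[0,2\pi]$. For $j\ge2$, let $\Theta_j$ consist of the multiples of $\delta_j$ in $[0,\delta_{j-1}]$. On $x_0,\dots,x_{r-1}\in E_2$ impose
$$x_{j-1}\cdot e(\theta)\le x_j\cdot e(\phi_j(\theta))\qquad(\theta\in\Theta_j,\ 1\le j<r),$$
$$x_{r-1}\cdot e(\theta)\le1\qquad(\theta\in\Theta_r).$$

Between consecutive points of $\Theta_j$, both sides of the first inequality have the form $a\cos\theta+b\sin\theta$. The gap is less than $\pi$, so the inequality holds throughout it. Since $\phi_j\circ\phi_{j-1}=\phi_j$, we may chain the inequalities and obtain $x_0\cdot e(\theta)\le1$ for every multiple $\theta$ of $\delta_r$. Hence $|x_0|\le\sec(\pi/K)$.

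The same chain gives $x_0\cdot e(\theta)\le x_j\cdot e(\theta)\le1$ for $\theta=0$ and $\theta=\delta_j$. So the feasible set is bounded.

Finally, for any $\omega$, the point with $x_0=e(\omega)$ and $x_j=e(\phi_j(\omega))$ is feasible, because $\phi_j$ does not increase angular distances. ∎

**Theorem 3.** *For $m\ge3$ we have $\alpha(3,m)=\pi/m$. For each fixed $n\ge3$, as $m\to\infty$,*
$$\alpha(n,m)=\Theta\bigl(m^{-\lfloor(n-1)/2\rfloor}\bigr).$$

*Proof.* Consider an infinite run. The function $Mv_F\cdot(z-v_F)$ vanishes for $z\in H_F$. By Lemma 9, each $F\in\mathcal F$ therefore has a successor $G\in\mathcal F$ with
$$v_G\ne v_F,\qquad Mv_F\cdot(v_G-v_F)\ge0 .$$
Following successors, we reach a cycle of $k$ distinct faces. Lemma 10 gives $\alpha\ge\pi/k$.

Choose a level $p\cdot x=t$ that the run crosses after it has used every face of $\mathcal F$. Each of these faces has points on both sides of the level. They therefore give distinct faces of the section of $D$, a polyhedron in $n-1$ variables with at most $m$ constraints. After truncation by a large simplex, this has at most $m+n$ facets. By the upper bound theorem [10], a polytope of fixed dimension $s$ with $O(m)$ facets has $O(m^{\lfloor s/2\rfloor})$ faces. Thus $k=O(m^{\lfloor(n-1)/2\rfloor})$.

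For $n=3$ we can say more. An edge is used at most once. A three-dimensional $D$ is never a successor, since $Mv_D$ is parallel to $p$ and so
$$Mv_F\cdot(v_D-v_F)=-|v_D-v_F|^2 .$$
The cycle therefore consists of two-dimensional faces, and $k\le m$. This proves both lower bounds.

For the upper bounds, put $r=\lfloor(n-1)/2\rfloor$ and take the polytope $Q$ of Lemma 11. When $n=3$, take instead a regular $m$-gon circumscribed about the unit disc, with $K=m$. Fix $\alpha$ with $\pi/K<\alpha<\pi/2$. Write points of $E_{2r}$ as $z=(z',z'')$, with $z'\in E_2$.

Apply to $Q$ a generic linear map close to the identity. The sides of the projected polygon are then the images of a cycle of edges of $Q$. By the bounds on the two radii, each point $z'$ of a side makes an angle $\gamma<\alpha$ with the outer unit normal $\nu$ of that side. Let $R$ be rotation through $90°$, and put $M'=I+(\tan\alpha)R$. The counterclockwise direction of the side is $R\nu$, and
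$$M'z'\cdot R\nu\ \ge\ |z'|(\tan\alpha\cos\gamma-\sin\gamma)>0.\tag{4}$$

Let $M$ act as $M'$ on the first two coordinates of $E_n$ and as the identity on the others. Let $p$ be the $(2r+1)$-st coordinate vector, and put
$$P=\{(z',\varepsilon z'',1)\mid z\in Q\},$$
appending a zero coordinate if $n$ is even. For the rule $d_M$, a pair $(y,u)$ is rising exactly when $My\cdot u>0$. For the edge of $P$ coming from the edge of our cycle from $z$ to $z+u$, this condition reads
$$M'z'\cdot u'+\varepsilon^2z''\cdot u''>0 .$$
By (4) it holds for small $\varepsilon$. So the cycle is a circuit, and the cone $D_0$ in the proof of Lemma 1 carries an infinite run.

For $n=3$ this cone has $m$ constraints, which gives $\alpha(3,m)\le\pi/m$. In general it has at most $(r+1)(q+1)+3$ constraints. We may take $q$ of order $m$, and then $\alpha(n,m)\le\pi/(2q^r)=O(m^{-r})$. ∎

These last examples do not depend on an unnatural selection of faces. Let $T$ be the cone of feasible directions at $w$. Thurber's "best possible" direction, which he pictures as that of a falling pebble, is the projection of $p$ on $T$. Its oblique counterpart is the vector $u$ satisfying
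$$u\in T,\qquad(Mu-p)\cdot u=0,\qquad(Mu-p)\cdot x\ge0\quad\text{for all }x\in T.\tag{5}$$
Since $Mx\cdot x=|x|^2$, this variational inequality has exactly one solution [9].

**Corollary 3.** *Theorem 3 remains true if every step is required to follow the direction (5).*

*Proof.* The lower bounds hold for all runs. In the construction, let $v=(v',\varepsilon v'',1)$ be the point that $d_M$ assigns to the line of an edge of the circuit. For $y=(z',\varepsilon z'',1)\in P$,
$$Mv\cdot(v-y)=M'v'\cdot(v'-z')+\varepsilon^2v''\cdot(v''-z'').$$
This vanishes on the edge. As $\varepsilon\to0$, the point $(v',v'')$ converges, and $M'v'$ tends to a multiple of $\nu$. The multiple is positive, because $v'\cdot\nu>0$ and $M'v'\cdot v'=|v'|^2$. So for small $\varepsilon$, the expression is positive at every vertex off the edge.

Put $u=v/|v|^2$. Then $(Mu-p)\cdot u=0$, and
$$(Mu-p)\cdot(-y)=Mv\cdot(v-y)/|v|^2 .$$
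Thus the linear function defined by $Mu-p$ is nonnegative on $D_0$ and zero at the current point. It is therefore nonnegative on $T$, which gives (5). ∎

For $\alpha=0$, Thurber showed that the pebble uses each face at most once. For every $0<\alpha<\pi/2$, the oblique pebble above circles a regular pyramid with more than $\pi/\alpha$ sides infinitely often.

## References

[1] G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, *Math. Z.* 230 (1999).

[2] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, *Proc. Sympos. Pure Math.* 18, Part 1 (1970).

[3] E. Bach, Y. Disser, S. Huiberts and N. Mosis, arXiv:2507.16648 (2025).

[4] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.* 26 (2001).

[5] A. Bernard and A. El Kharroubi, Régulations déterministes et stochastiques dans le premier "orthant" de $\mathbb R^n$, *Stochastics Stochastics Rep.* 34 (1991).

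[6] A. E. Black, Exponential lower bounds for many pivot rules for the simplex method, arXiv:2403.04886 (2024).

[7] L. Hurwicz and M. K. Richter, Ville axioms and consumer theory, *Econometrica* 47 (1979).

[8] V. Kaibel and K. Pashkovich, Constructing extended formulations from reflection relations, *Proc. IPCO* (2011).

[9] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press (1980).

[10] P. McMullen, The maximum numbers of faces of a convex polytope, *Mathematika* 17 (1970).

[11] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962).

[12] W. J. Shafer, Revealed preference cycles and the Slutsky matrix, *J. Econom. Theory* 16 (1977).

[13] J. K. Thurber, *A Geometric Algorithm for Solving the General Linear Programming Problem*, Report IMM-NYU 249, New York University (1958).

[14] P. Wolfe, On the convergence of gradient methods under constraint, *IBM J. Res. Develop.* 16 (1972).
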